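\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lay}{\mathrm{lay}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bk}{\bm{k}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title{Approximation and posterior concentration of fully-connected\\
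neural networks around an arbitrary centre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priors for Bayesian neural networks are often centred at a pretrained network and given a small variance.
Known approximation theorems say little about such priors, because their networks are built from scratch and may lie far from the prior mean.
We ask how far a network can be from all good approximants of a given function.
Consider Leaky-ReLU networks of width $r$ and logarithmic depth whose layers have operator norm at most $s$.
We show that the answer is of exact order $s$ per layer in Frobenius norm, whereas erasing a layer can cost $s\sqrt r$.
Within this distance, every $\beta$-H\"older function of $d$ variables is approximated with error $O(r^{-2\beta/d})$, and compositions are approximated at the corresponding faster rates.
Around a Gaussian initialization, it is enough to move each weight by $O(\sqrt{\log r/r})$ standard deviations.
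As a consequence, a Gaussian prior with variance $\lambda$ and an arbitrarily wrong mean yields, up to logarithms, the minimax rate plus $s/\sqrt{n\lambda}$.
A matching lower bound identifies the variance below which the data can no longer correct the prior mean.
\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) combines a deep neural network (DNN) with a prior on its weights and biases.
In many applications the prior is centred at a network that is already available.
This is how information passes between tasks in continual learning \citep{nguyen2018} and transfer learning \citep{shwartz2022}, and how empirical Bayes priors for large networks are formed \citep{krishnan2020}.
Such a prior is informative only if its variance is small. One then wants to know what happens when the centre is wrong.

Near-minimax posterior concentration of BNNs has been proved for sparse priors \citep{polson2018}, for heavy-tailed priors \citep{castillo2025}, and for a broad class of dense priors by \citet{kong2025}.
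The last paper shows that good fully-connected approximants exist in a fixed cube $[-C,C]^T$, where $T$ is the number of parameters, and deduces that a density bounded below by $\delta^T$ on this cube is sufficient.
Its Example 3, which is motivated by transfer learning, allows a Gaussian prior with any mean in $[-B,B]^T$. However, the eigenvalues of the covariance must stay above a positive constant, so the prior must be about as wide as the weights are large.

This restriction comes from a geometric question. If the prior has mean $\bmu$ and variance $\lambda$, an approximant $\bt$ costs $|\bt-\bmu|_2^2/(2\lambda)$ in log prior density.
Approximation theory tells us how many parameters $\bt$ needs and how large they are, but not where else in $\R^T$ such vectors can be found. We therefore ask:
\begin{center}
\emph{How far can a network be from all good approximants of a given function?}
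\end{center}
The obvious way to reach an approximant is to erase $\bmu$ and write a new network in its place. Since a nearly optimal approximant needs a number of parameters comparable to that of the whole architecture, one might expect that nothing much cheaper is possible.

The purpose of this paper is to show that the true distance is smaller by the square root of the width $r$.
(1) Any network whose layers have operator norm at most $s$, or entries at most $s/\sqrt r$, becomes an approximant as accurate as that of \citet{kong2025} after a change of Frobenius norm $O(s)$ in each layer. This order is optimal. Outside a fixed set of about $\sqrt T$ parameters, the changes can be kept below any prescribed power of $1/r$.
(2) For a Gaussian initialization the change can be spread out, so that no weight moves by more than $O(\sqrt{\log r/r})$ of its standard deviation.
(3) We determine, up to logarithms, the worst-case concentration rate of the ordinary posterior as a function of $\lambda$. For means in $[-B,B]^T$, the near-minimax rate survives down to $\lambda\approx1/r$. For means with bounded operator norms it survives down to $\lambda\approx1/T$, where the variances of all the parameters sum to one. Neither threshold can be lowered by more than a logarithmic factor.

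\section{Preliminaries}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$. Vectors are bold, $x^{(j)}$ is the $j$th coordinate of $\bx$, and $|\bx|_p$ is its $\ell_p$ norm. Inequalities between vectors are coordinatewise.
For a matrix $W$, the symbols $\|W\|_\op$, $|W|_2$ and $|W|_\infty$ denote the operator norm, the Frobenius norm and the largest absolute entry.
The input space is $\cX=[-a,a]^d$ with $a\ge1$, and $\|\cdot\|_\infty$ is the supremum norm.
The H\"older ball $\mathcal H_p^\beta(K)$ consists of the functions on $[-a,a]^p$ whose derivatives of order less than $\beta$ are bounded by $K$, and whose derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $K$.

\begin{definition}[target class]\label{def:class}
Fix $q\in\mathbb N$, $K\ge1$ and $(\beta_k,d_k)\in(0,\infty)\times\mathbb N$ for $k\in[q]$.
A function $f$ on $\cX$ belongs to $\cG$ if $f(\bx)=y^{(d+q)}$, where
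\[
y^{(j)}=x^{(j)}\quad(j\in[d]),\qquad y^{(d+k)}=g_k\big(\bm y^{(I_k)}\big)\quad(k\in[q])
\]
for some index tuples $I_k\in[d+k-1]^{d_k}$ and functions $g_k\in\mathcal H^{\beta_k}_{d_k}(K)$ such that $|g_k|\le a$ for $k<q$ and $g_k$ is $K$-Lipschitz with respect to $|\cdot|_\infty$ for $k>1$.
We put $\kappa=\min_k\beta_k/d_k$.
\end{definition}

The case $q=1$ covers $\mathcal H_d^\beta(K)$, with $\kappa=\beta/d$. After enlarging $a$ and $K$, the general case covers the hierarchical composition structures of \citet{kohler2021} and \citet{kong2025}.
Constants, including those in $O(\cdot)$ and $\lesssim$, may depend on the quantities that define $\cG$ and on other quantities declared fixed. They never depend on the width, the depth, the sample size, the centre or its size, or the particular $f_0\in\cG$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Deep Neural Networks}

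Fix $\nu\in[0,1)$, and let $\rho(t)=\max(t,\nu t)$ act coordinatewise. The DNN of depth $L$ and width $r$ with parameter $\bt=(W_l,\bb_l)_{l\in[L+1]}\in\R^T$ is given by
\[
\bh_0=\bx,\qquad \bh_l=\rho(W_l\bh_{l-1}+\bb_l)\in\R^r\quad(l\in[L]),\qquad f_{\bt}(\bx)=W_{L+1}\bh_L+b_{L+1}.
\]
Thus $T\asymp r^2L$. We measure changes of the parameter layer by layer, using the norm
\[
|\bt|_\lay=\max_{l\in[L+1]}\big(|W_l|_2^2+|\bb_l|_2^2\big)^{1/2},\qquad |\bt|_\infty\le|\bt|_\lay\le|\bt|_2\le\sqrt{L+1}\,|\bt|_\lay .
\]
A \emph{centre} is a parameter $\bmu=(W_l^\mu,\bb^\mu_l)_{l\in[L+1]}$ of the same architecture.

\begin{definition}[centres of size $s$]\label{def:size}
For $1\le s\le r$, let
\begin{align*}
\Theta_\op(s)&=\big\{\bmu:|\bmu|_\infty\le s,\ \|W^\mu_l\|_\op\le s\text{ for }2\le l\le L+1\big\},\\
\Theta_{\max}(s)&=\big\{\bmu:|\bmu|_\infty\le s/\sqrt r\big\}.
\end{align*}
We put $\Theta(s)=\Theta_\op(s)\cup\Theta_{\max}(s)$ if $q=1$ or $\nu=0$, and $\Theta(s)=\Theta_\op(s)$ otherwise.
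\end{definition}

The cube $[-B,B]^T$ is $\Theta_{\max}(B\sqrt r)$. Neither set imposes randomness or nondegeneracy, and in both sets a hidden layer can have Frobenius norm $s\sqrt r$.

\subsection{Approximation results for DNNs}

Following the sparse constructions of \citet{yarotsky2017} and \citet{schmidt2020}, \citet{kohler2021} approximated $\mathcal H_d^\beta(K)$ with error $O(r^{-2\beta/d})$ by fully-connected networks of depth $O(\log r)$.
\citet{kong2025} obtained this error with bounded parameters by moving scale between layers.
\citet{nagler2026} showed that the exact rate for ReLU networks with bounded parameters is $(r^2L^2\log r)^{-\beta/d}$, so $r^{-2\beta/d}$ is optimal at logarithmic depth up to a logarithmic factor.
In all these results the parameters are chosen freely.

Less is known when a network is given in advance.
\citet{ji2020} approximate functions by shallow networks close to a random initialization, using the tangent kernel.
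\citet{giannou2023} reproduce a smaller network by tuning the normalization layers of a random one.
\citet{zhang2026} restricts the parameters to a low-dimensional affine family, which is designed for the target class.
The work closest to ours is that of \citet{zeng2024}. They turn a nondegenerate frozen network into any shallower target by low-rank updates, with rank about $r$ times the ratio of the two depths.
Their updates replace products of frozen matrices by the matrices of the target, and their theorem bounds the rank of the updates rather than the norm.
We know of no earlier result that attains a nearly optimal rate in $T$ at a distance from a general centre that is small compared with the norm of the centre.

\subsection{Posterior concentration results for BNNs}

Concentration theorems for BNNs rest on a lower bound for the prior mass near one explicit approximant.
This is the case for sparse and shrinkage priors \citep{polson2018,lee2025}, for the rescaled priors of \citet{castillo2025} and \citet{agapiou2026}, and for the fixed priors on shallow networks of \citet{nguyen2026}. The last three papers mainly treat fractional posteriors.
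In these works the approximant is not adapted to the location of the prior.
For a prior $N(\bmu,\lambda I)$ with general $\bmu\in[-B,B]^T$, the argument of \citet{kong2025} therefore incurs a cost of order $T/\lambda$, and retains the rate only if $1/\lambda$ is at most a power of $\log n$.

\section{Approximation using fully-connected DNNs near a given centre}\label{sec:approx}

Our first theorem finds a good approximant of every target near every centre.

\begin{theorem}\label{thm:any}
Fix $\zeta\ge2$. There are constants $C_L$ and $C_1\ge1$ such that, for all sufficiently large $r$ and all $L\ge C_L\log r$, there is a set $J\subset[T]$ with $|J|\le C_1rL$ and the following property.
For every $s\in[1,r]$, $\bmu\in\Theta(s)$ and $f_0\in\cG$, some $\hat\bt\in\R^T$ satisfies
\[
\|f_{\hat\bt}-f_0\|_\infty\le C_1r^{-2\kappa},\qquad
|\hat\bt-\bmu|_\lay\le C_1s,\qquad
\max_{t\notin J}|\hat\theta^{(t)}-\mu^{(t)}|\le r^{-\zeta}.
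\]
\end{theorem}

All results of this section are proved in Appendix \ref{app:A}.
In each hidden-to-hidden matrix, $J$ consists of a bounded number of rows and columns. The update of such a matrix is therefore the sum of a matrix of bounded rank and a matrix with entries at most $r^{-\zeta}$.
The next proposition shows that the distance cannot be reduced, and that the tiny changes cannot be omitted.

\begin{proposition}\label{prop:sharp}
Let $c_*=1/(8a\sqrt d)$.
\begin{enumerate}
\item[a)] For $3\le s\le r$ there is $\bmu^*_s=(W^*_l,\bb^*_l)_l\in\Theta_\op(s)\cap\Theta_{\max}(s)$ such that $f_{\bt}\ge(3/2)^L$ on $\cX$ whenever
\begin{equation}\label{eq:stuck}
\|W_l-W^*_l\|_\op\le c_*s\quad\text{and}\quad|\bb_l-\bb_l^*|_2\le c_*s\qquad\text{for all }l\in[L+1].
\end{equation}
In particular, this holds if $|\bt-\bmu_s^*|_\lay\le c_*s$.
\item[b)] If $|\bt|_\lay\le1/2$, then $f_{\bt}$ is $2^{-L}$-Lipschitz.
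\item[c)] Let $L=O(\log r)$ and $\bmu\in\R^T$. Suppose that every $f_0\in\mathcal H_d^\beta(K)$ is within $O(r^{-2\beta/d})$ of some $f_{\bt}$ such that $|\bt|_\infty\le r^2$ and $\bt$ differs from $\bmu$ in at most $k$ coordinates. Then $k\gtrsim r^2/\log^2r$ for large $r$.
\end{enumerate}
\end{proposition}

Part a), together with part b) for $s<3$, shows that the worst-case distance from $\Theta(s)$ to the good approximants is of exact order $s$.

In Theorem \ref{thm:any} a few parameters move by a large amount. For a random centre none has to.

\begin{theorem}\label{thm:random}
Let the coordinates of $\bmu$ be independent. Let the first-layer weights and all biases be $N(0,1)$, and let the other weights be $N(0,s^2/r)$, where $1\le s\le r$.
After enlarging $C_L$ and $C_1$, the following holds for $C_L\log r\le L\le r$, with probability tending to one as $r\to\infty$.
For every $f_0\in\cG$ there is $\hat\bt$, with the same first layer and the same biases as $\bmu$, such that
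\[
\|f_{\hat\bt}-f_0\|_\infty\le C_1r^{-2\kappa},\qquad|\hat\bt-\bmu|_\infty\le C_1\frac{s\sqrt{\log r}}{r}.
\]
\end{theorem}

The choice $s=\sqrt r$ is the standard Gaussian prior. A single draw from it is thus within $O(\sqrt{\log r/r})$, in every coordinate, of a good approximant of every target.
The choice $s=\sqrt2$ is the scaling of \citet{he2015}, and the weights move by $O(\sqrt{\log r}/r)$. Apart from the logarithm, this is the size of the hidden-weight updates in the feature-learning limit of \citet{yang2021}.

\begin{remark}
A change of norm $O(s)$ per layer is enough to isolate a sub-network of bounded width, which we call the controller.
The controller has too few parameters to store $f_0$. Instead it sends a pair of indices $(i,j)$ through two wide layers of the given network, and receives a number $U(i,j)$ that depends on the given weights.
We can barely change $U(i,j)$, but tiny changes of the weights prescribe all its values modulo a tiny period. The controller applies a periodic function to $U(i,j)$ and obtains a Taylor coefficient of $f_0$. It also amplifies its own signal faster than the rest of the network can grow, which makes the remaining activity negligible.

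Several ingredients are known. Taylor coefficients are stored between two wide layers by \citet{kohler2021}, and networks that read digits of their own weights go back to \citet{bartlett1998}. We use the sawtooth of \citet{telgarsky2016}, the multiplication of \citet{yarotsky2017}, the rescaling of \citet{kong2025}, and linearization by a large offset as in \citet{giannou2023} and \citet{zeng2024}.
In the security literature, \citet{song2017} hide data in low-order bits of weights for an outside reader, and \citet{qi2022} isolate a narrow sub-network inside a trained one.
\end{remark}

\section{Posterior Concentration}\label{sec:post}

Let $\mathcal D^{(n)}=\{(\bm X_i,Y_i)\}_{i\in[n]}$ be independent, with $\bm X_i\sim\mathrm P_X$ for an arbitrary law $\mathrm P_X$ on $\cX$. We consider Gaussian and logistic regression,
\[
Y_i\mid\bm X_i\sim N\big(f_0(\bm X_i),\sigma_0^2\big)\qquad\text{or}\qquad Y_i\mid\bm X_i\sim\operatorname{Bernoulli}\big(1/(1+e^{-f_0(\bm X_i)})\big),
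\]
where $f_0\in\cG$, $\|f_0\|_\infty\le F$, and $F,\sigma_0>0$ are fixed.
As in \citet{kong2025}, the likelihood uses $T_F\circ f_{\bt}$ in place of $f_0$, where $T_F$ clips to $[-F,F]$.
In Gaussian regression, $\sigma^2$ has any fixed prior on $(0,\infty)$ and is a priori independent of $\bt$.
With the constants of Section \ref{sec:approx} for $\zeta=2$, we take
\[
L_n=\lceil C_L\log n\rceil,\qquad r_n=\big\lceil n^{1/(4\kappa+2)}\big\rceil,\qquad\varepsilon_n=n^{-\kappa/(2\kappa+1)}\log^2n .
\]
Up to constants, this is the architecture of \citet{kong2025}. For H\"older balls and uniform design, $\varepsilon_n$ is the minimax rate up to the logarithm \citep{stone1982}. We write $\Pi_n(\cdot\mid\mathcal D^{(n)})$ for the posterior.

\subsection{Sufficient condition for priors}

The density has to be bounded below only on a small set, which may be placed around any centre.

\begin{assumption}\label{ass}
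For some $\Delta_n\ge0$ and $s\in[1,r_n]$, the prior $\Pi_{\bt}$ has a Lebesgue density that is at least $e^{-\Delta_n}$ on one of the following sets:
\begin{enumerate}
\item[a)] $\{\bt:|\bt-\bmu|_\lay\le2C_1s\}$, where $\bmu\in\Theta(s)$;
\item[b)] $\{\bt:|\bt-\bmu|_\infty\le2C_1s\sqrt{\log r_n}/r_n\}$, where $|\bmu|_\infty\le r_n$ and $\bmu$ satisfies the conclusion of Theorem \ref{thm:random}.
\end{enumerate}
\end{assumption}

\begin{example}[Diffuse prior]
A prior that satisfies Assumption 1 of \citet{kong2025} has density at least $\delta^T$ on $[-2C_1,2C_1]^T$ for some constant $\delta>0$. It satisfies a) with $\bmu=\bm0$, $s=1$ and $\Delta_n=O(T)$.
\end{example}

\begin{example}[Informative Gaussian prior]\label{ex:gauss}
Let $\Pi_{\bt}=N(\bmu,\Sigma)$, where $\bmu\in\Theta(s)$ and the eigenvalues of $\Sigma$ lie in $[\lambda,n]$. The density is at least $(2\pi n)^{-T/2}\exp(-|\bt-\bmu|_2^2/(2\lambda))$. Hence a) holds with $\Delta_n=O(T\log n+s^2\lambda^{-1}\log n)$.
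\end{example}

\begin{example}[Shrinking box]
Draw $\bmu$ as in Theorem \ref{thm:random}, and let $\Pi_{\bt}$ be uniform on the cube in b). With probability tending to one, b) holds with $\Delta_n=O(T\log n)$.
\end{example}

\subsection{Result on nonparametric Gaussian and logistic regression}

\begin{theorem}\label{thm:upper}
There are a constant $C_2$ and events $\mathcal E_n$ that do not depend on $\Pi_{\bt}$, with probability tending to one uniformly in $f_0$, such that on $\mathcal E_n$ every prior satisfying Assumption \ref{ass} has
\[
\Pi_n\Big(\|T_F\circ f_{\bt}-f_0\|_{2,\mathrm P_X}>C_2\big(\varepsilon_n+\sqrt{\Delta_n/n}\,\big)\Bigm|\mathcal D^{(n)}\Big)\le2e^{-n\varepsilon_n^2}.
\]
In particular, the posterior in Example \ref{ex:gauss} concentrates at the rate
\begin{equation}\label{eq:rate}
\varepsilon_n+s\sqrt{\frac{\log n}{n\lambda}},
\end{equation}
which is of order $\varepsilon_n$ whenever $\lambda\ge s^2/T$.
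\end{theorem}

The proof is given in Appendix \ref{app:B}. No relation between $f_{\bmu}$ and $f_0$ is assumed.

\begin{remark}\label{rem:pen}
Since $\mathcal E_n$ does not depend on the prior, $\bmu$ and $\Sigma$ may be computed from the same data, as in empirical Bayes procedures.
The rate \eqref{eq:rate} also holds for the estimator that minimizes the total squared or logistic loss plus $|\bt-\bmu|_2^2/\lambda$, the fine-tuning penalty of \citet{li2018}.
\end{remark}

\subsection{The smallest admissible prior variance}

The second term in \eqref{eq:rate} is necessary, apart from its logarithm.

\begin{theorem}\label{thm:lower}
There is a constant $C_3$ with the following property. Let $3\le s\le r_n$ and $\Pi_{\bt}=N(\bmu_s^*,\lambda I)$, with $\bmu_s^*$ from Proposition \ref{prop:sharp}. If
\[
\frac{s^2}{n\lambda}\ge C_3\big(\varepsilon_n^2+\|F-f_0\|_\infty^2\big),
\]
then $\Pi_n(T_F\circ f_{\bt}\equiv F\mid\mathcal D^{(n)})\ge1-2e^{-n\varepsilon_n^2}$ on $\mathcal E_n$.
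\end{theorem}

The proof is also in Appendix \ref{app:B}. To compare the two theorems, let $F\le K$ and suppose that $u_n=s/\sqrt{2C_3n\lambda}$ is at least $\varepsilon_n$. The constant function $f_0=F-\min(F,u_n)$ belongs to $\cG$, and the posterior stays at distance exactly $\min(F,u_n)$ from it.
Hence, up to logarithms, the worst-case rate over $\Theta(s)$ and $\mathcal H^\beta_d(K)$ under uniform design is
\[
n^{-\beta/(2\beta+d)}+\min\Big(1,\frac{s}{\sqrt{n\lambda}}\Big).
\]
This gives the following thresholds for $\lambda$, again up to logarithms.
\begin{center}
\begin{tabular}{lcc}
\toprule
Set of prior means & near-minimax rate & consistency\\
\midrule
$[-B,B]^T$, with $B$ fixed & $1/r_n$ & $r_n/n$\\
$\Theta_\op(s)$, with $s\ge3$ fixed & $1/r_n^2$ & $1/n$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussions}

We have determined how far a fully-connected network can be from the good approximants of a smooth function, and from this how concentrated a Gaussian prior can be without losing the near-minimax rate.
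The results protect against a wrong centre. They do not quantify the gain from a good one, and they do not show that a gradient method or a Markov chain finds the approximants.

Some questions remain open. We have no matching lower bound for Theorem \ref{thm:random}, because the centres in Proposition \ref{prop:sharp} are not typical Gaussian draws. For centres bounded only entrywise, our proof does not cover compositions when $\nu>0$. Finally, we have not optimized the logarithmic factors, and the width $r_n$ depends on $\kappa$.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section \ref{sec:approx}}\label{app:A}

Section \ref{app:aux} reduces approximation to a bounded number of table look-ups. Section \ref{app:look} performs the look-ups through arbitrary weight matrices, and Section \ref{app:core} assembles the controller. The remaining sections prove the results. Throughout, $r$ is sufficiently large.

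\subsection{Additional notations}

A quantity is \emph{polynomial} if its absolute value is at most $r^C$. A map is \emph{narrow} if, on its domain, it equals a network with activation $\rho$ and $O(\log r)$ layers whose widths and parameters are $O(1)$. Put
\[
\psi(u)=\operatorname{dist}(u,2\mathbb Z),\qquad R=\lfloor r/2\rfloor-2,\qquad\eta=r^{-\zeta-2\kappa-3}.
\]

In every hidden layer, label the first $R+2$ neurons by $\cS=\{0,\dots,R+1\}$. Among the other neurons fix $m$ disjoint \emph{groups} of $M$ neurons each. The constant $m$ is chosen in Lemma \ref{lem:core}, and $M$ will be $1$ or $\lfloor r/(2m)\rfloor$.
Let $V\in\{0,1\}^{r\times m}$ have the indicators of the groups as columns, and put $P=V^\top/M$ and $Q=VP$. Let $\bp_j^\top$ be the $j$th row of $P$.
Then $Q$ is an orthogonal projection, $PV=I$ and $\rho(V\bz)=V\rho(\bz)$. For $A\in\R^{m\times m}$ we have $\|VAP\|_\op=\|A\|_\op$ and $|VAP|_\infty=|A|_\infty/M$.

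We call $P\bh$ the \emph{control} of $\bh\in\R^r$ and $(I-Q)\bh$ its \emph{residual}.
A \emph{background} is a matrix $G\in\R^{r\times r}$ with $G=(I-Q)G(I-Q)$ and $|G|_\infty\le1$. It satisfies $GV=0$, $PG=0$ and $\|G\|_\op\le r$.
Let $\tilde\rho$ act as the identity on the groups and as $\rho$ on the other neurons. If $\bz\ge\bm1$, $P\bu=\bm0$ and $|\bu|_\infty\le1$, then $V\bz+\bu$ is nonnegative on the groups, and hence
\begin{equation}\label{eq:lin}
\rho(V\bz+\bu)=V\bz+\tilde\rho(\bu),\qquad P\tilde\rho(\bu)=\bm0,\qquad|\tilde\rho(\bu)|_2\le|\bu|_2 .
\end{equation}

We use two known bounds. If $|\bt|_\infty,|\bt'|_\infty\le B$ with $B\ge1$, then by Lemma B.1 of \citet{kong2025},
\begin{equation}\label{eq:lip}
\|f_{\bt}-f_{\bt'}\|_\infty\le a(d+1)(L+1)(r+1)^LB^L|\bt-\bt'|_\infty .
\end{equation}
If $Z$ is a $k\times k'$ matrix of independent standard normal variables, then by Theorem II.13 of \citet{davidson2001},
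\begin{equation}\label{eq:gauss}
\mathbb P\big(\|Z\|_\op>\sqrt k+\sqrt{k'}+t\big)\le e^{-t^2/2}\qquad(t>0).
\end{equation}

\subsection{Auxiliary networks of bounded width}\label{app:aux}

\begin{lemma}\label{lem:narrow}
Composing or stacking a bounded number of narrow maps gives a narrow map. The maps $\max$, $\min$ and $|\cdot|$ are narrow, as are affine maps in bounded dimension with polynomial coefficients, and $\psi$ on an interval with polynomial endpoints. If $1/\delta$ is polynomial, the product of a bounded number of variables in $[-1,1]$ is within $\delta$ of a narrow map.
\end{lemma}

\begin{proof}
The identities $(1+\nu)t=\rho(t)-\rho(-t)$ and $(1-\nu^2)\max(t,0)=\rho(t)+\nu\rho(-t)$ allow us to equalize depths and to use ReLU units. Polynomial coefficients are obtained by $O(\log r)$ doublings.
If $|u|\le2^k$, then $\psi(u)$ is the $k$th iterate of $t\mapsto1-|2t-1|$ at $2^{-k}|u|$.
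Finally, $t-\sum_{j=1}^k4^{-j}\psi(2^jt)$ is within $4^{-k}$ of $t^2$ on $[0,1]$ \citep[Proposition 2]{yarotsky2017}, and the sum can be accumulated along the iteration. Now use $uv=|(u+v)/2|^2-|(u-v)/2|^2$, and clip to $[-1,1]$ after each multiplication.
\end{proof}

\begin{lemma}\label{lem:taylor}
Fix $\beta>0$ and $p\in\mathbb N$, and put $\delta=r^{-1-2\beta/p}$. There are a constant $m_0$, narrow maps $i_t,j_t:[-a,a]^p\to[1,R]$ for $t\in[m_0]$, and a narrow map $\Psi$ on $[-a,a]^p\times[-1,1]^{m_0}$ with the following property.
For every $g\in\mathcal H_p^\beta(K)$ there are tables $\Omega_t:[R]^2\to[-1,1]$ such that
\[
|\Psi(\bx,\bm\omega)-g(\bx)|\le Cr^{-2\beta/p},
\]
provided that $|\omega^{(t)}-\Omega_t(i_t(\bx),j_t(\bx))|\le\delta$ for each $t$ for which $i_t(\bx)$ and $j_t(\bx)$ are both integers.
\end{lemma}

\begin{proof}
Define
\[
\varphi(u)=\max\Big(-\psi(u),\ \min\big(\psi(u),\ \delta^{-1}\{\psi(u+\tfrac12)-\tfrac12\}\big)\Big)\in[-1,1].
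\]
If $u\in v+2\mathbb Z$ and $|v|\le1$, then $\psi(u)=|v|$ and $\psi(u+\frac12)-\frac12=\operatorname{sign}(v)\min(|v|,1-|v|)$. Therefore
\begin{equation}\label{eq:offset}
\varphi(u)=v\qquad\text{if }u\in v+2\mathbb Z\text{ and }|v|\le1-\delta .
\end{equation}
Let $N=\lfloor R^{2/p}\rfloor-1$ and $\bu=N(\bx+a\bm1)/(2a)\in[0,N]^p$. For $\bk\in\{0,1\}^p$ put
\[
w_{\bk}=\prod_{j=1}^p\big(1-\psi(u^{(j)}-k^{(j)})\big),\qquad\bv_{\bk}=\big(\varphi(u^{(j)}-k^{(j)})\big)_{j\in[p]},\qquad\bm n_{\bk}=\bu-\bv_{\bk}.
\]
Since $\psi(u)+\psi(u-1)=1$, the $w_{\bk}$ are nonnegative and sum to one. If $w_{\bk}\ge\delta$, then every factor of $w_{\bk}$ is at least $\delta$, and \eqref{eq:offset} gives $\bm n_{\bk}\in\{0,\dots,N\}^p$.

Give a grid point $\bm n$ the number $\iota(\bm n)=\sum_jn^{(j)}(N+1)^{j-1}<R^2$, and the address $(i,j)\in[R]^2$ defined by $\iota=R(i-1)+j-1$. The number $y=(2\iota+1)/R-1$ is within $1-1/R\le1-\delta$ of $2(i-1)$. By \eqref{eq:offset},
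\[
i=1+\tfrac12\big(y-\varphi(y)\big),\qquad j=\iota+1-R(i-1).
\]
Let $t$ range over the pairs $(\bk,\bm\alpha)$, where $\bm\alpha$ is a multi-index with $|\bm\alpha|_1<\beta$. Define $i_t$ and $j_t$ by applying these formulas to $\iota(\bm n_{\bk})$, whether or not $\bm n_{\bk}$ is a grid point, and clipping the results to $[1,R]$. These maps are narrow by Lemma \ref{lem:narrow}.

At the address of $\bm n$, let $\Omega_t$ equal $(2a/N)^{|\bm\alpha|_1}\partial^{\bm\alpha}g(2a\bm n/N-a\bm1)/(K\bm\alpha!)$. Set the unused entries to zero. Let $\Psi$ be a narrow map within $C\delta$ of
\[
\sum_{\bk}w_{\bk}\sum_{\bm\alpha}K\omega^{(\bk,\bm\alpha)}\bv_{\bk}^{\bm\alpha}.
\]
If $w_{\bk}\ge\delta$, the inner sum is within $C(N^{-\beta}+\delta)$ of $g(\bx)$ by Taylor's theorem. Otherwise the inner sum is $O(1)$ and its weight is less than $\delta$. This proves the bound.
\end{proof}

\subsection{Reading tables through arbitrary weights}\label{app:look}

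The next lemma is the main step. The first control coordinate holds the constant $1$. For each table $t$, we reserve three further control coordinates and name them $i_t$, $j_t$ and $o_t$.

\begin{lemma}\label{lem:look}
Let $m_0=O(1)$, let $1/\delta$ be polynomial, let $\Omega_1,\dots,\Omega_{m_0}:[R]^2\to[-1,1]$ be tables, and let $G_1,\dots,G_{3m_0}$ be backgrounds.
There are matrices $E_l$ with $|E_l|_\infty\le\eta$ and narrow maps $\chi_t:[1,3]\to[-1,1]$ with the following property.
Let $\bz\ge\bm1$ have $z^{(1)}=1$, $i_t,j_t\in[1,R]$ and $o_t=2$ for all $t$, and put
\[
\bh_0=V\bz,\qquad\bh_l=\rho\big((Q+G_l+E_l)\bh_{l-1}\big)\quad(l\in[3m_0]).
\]
Then the residual of $\bh_{3m_0}$ has Euclidean norm at most $\eta/r$. Its control equals $\bz$, except that each $o_t$ is replaced by some $o_t'\in[1,3]$. Moreover, $|\chi_t(o_t')-\Omega_t(i_t,j_t)|\le\delta$ for each $t$ for which $i_t$ and $j_t$ are integers.
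\end{lemma}

\begin{proof}
Table $t$ is read in layers $3t-2$, $3t-1$ and $3t$, at the scale $\tau_t=r^{-\Gamma(m_0+1-t)}$, where $\Gamma$ is a large constant. We drop the index $t$, and denote the matrices of these layers by $G,G',G''$ and $E,E',E''$.
For a vector $\bh$ whose control has coordinates $z^{(1)}$, $i$ and $j$, let
\begin{align*}
(E\bh)^{(v)}&=\tau\big(j-vz^{(1)}\big)&&(v\in\cS),\\
(E'\bh)^{(u)}&=\sum_{v\in\cS}D_{uv}h^{(v)}+2r^2\tau\big(i+(\tfrac12-u)z^{(1)}\big)&&(u\in\cS),\\
(E''\bh)^{(u)}&=\eta\sum_{v\in\cS}h^{(v)}&&(u\text{ in the group of }o),
\end{align*}
and let all other rows be zero. We shall choose $D$ with $|D|_\infty\le\eta$. All entries of $E$, $E'$ and $E''$ are then at most $\eta$ in absolute value, if $\Gamma$ is large.

\emph{Choice of $D$.} For $i,j\in[R]$ put
\[
U_D(i,j)=\sum_{u\in\cS}\rho\Big(\sum_{v\in\cS}(G'_{uv}+D_{uv})\rho(j-v)+2r^2(i+\tfrac12-u)\Big).
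\]
The inner sum is at most $r^2/2$ in absolute value. Hence the argument of the outer $\rho$ is positive for $u\le i$ and negative for $u>i$, for every admissible $D$. It follows that
\[
U_D=U_0+\Phi D\Xi,\qquad\Phi_{iu}=\mathbb I(u\le i)+\nu\,\mathbb I(u>i),\qquad\Xi_{vj}=\rho(j-v).
\]
For $i,j,u,v\in[R]$ we have
\[
\Phi_{iu}-\Phi_{i,u+1}=(1-\nu)\mathbb I(i=u),\qquad\Xi_{v-1,j}-2\Xi_{vj}+\Xi_{v+1,j}=(1-\nu)\mathbb I(j=v).
\]
Thus $\Phi$ has a right inverse $\Phi^+$ with absolute row sums at most $2/(1-\nu)$, and $\Xi$ has a left inverse $\Xi^+$ with absolute column sums at most $4/(1-\nu)$.

Put $\gamma=\eta(1-\nu)^2/8$ and $\chi(u)=2\psi(2u/\gamma)-1$. The function $\chi$ has period $\gamma$, range $[-1,1]$ and Lipschitz constant $4/\gamma$. Choose $Y_{ij}\in[0,\gamma]$ such that $\chi(U_0(i,j)+Y_{ij})=\Omega(i,j)$, and let $D=\Phi^+Y\Xi^+$. Then $|D|_\infty\le\eta$ and
\begin{equation}\label{eq:table}
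\chi\big(U_D(i,j)\big)=\Omega(i,j)\qquad(i,j\in[R]).
\end{equation}
We take $\chi_t(o)=\chi((o-2)/(\eta\tau_t))$, which is narrow on $[1,3]$.

\emph{Size of the residual.} Here $i$ and $j$ need not be integers. Let $\epsilon_t$ be the norm of the residual after layer $3t$, so that $\epsilon_0=0$. We show by induction that $\epsilon_t\le2r^5\tau_t$. The induction hypothesis gives $\epsilon_{t-1}\le2r^{5-\Gamma}\tau_t\le\tau_t$.

The matrices $E$ and $E'$ write only to $\cS$, and $E''$ changes only the control coordinate $o$. Each background, and $D$, has operator norm at most $r$. Hence the residuals of the three pre-activations have norms at most
\[
r^2(\epsilon_{t-1}+\tau_t),\qquad r^4(\epsilon_{t-1}+\tau_t),\qquad r^5(\epsilon_{t-1}+\tau_t),
\]
and the last number also bounds the change in $o$. For large $\Gamma$ it is at most $2r^5\tau_t\le\eta/r$. So \eqref{eq:lin} applies in each of the three layers in turn. This completes the induction and proves the claims about the residual and the control.

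\emph{Value that is read.} Let $i$ and $j$ be integers. If the residual entering layer $3t-2$ were zero, homogeneity of $\rho$ would give $o'=2+\eta\tau U_D(i,j)$. Since $\tilde\rho$ is $1$-Lipschitz, the actual value satisfies
\[
\Big|\frac{o'-2}{\eta\tau}-U_D(i,j)\Big|\le\frac{\sqrt r\cdot2r\cdot r\,\epsilon_{t-1}}{\tau}\le2r^{8-\Gamma}.
\]
By \eqref{eq:table}, $|\chi_t(o')-\Omega(i,j)|\le8r^{8-\Gamma}/\gamma$, which is at most $\delta$ for large $\Gamma$.
\end{proof}

\subsection{The controller}\label{app:core}

Put $c_0=a+K+1$ and $\bz(\bx)=(1,x^{(1)}+c_0,\dots,x^{(d)}+c_0,1,\dots,1)^\top\in\R^m$.

\begin{lemma}\label{lem:core}
There are constants $m$ and $C_4$ with the following property. Let $f_0\in\cG$ and $L'\ge C_4\log r$, and let $G_1,\dots,G_{L'}$ be backgrounds. Consider the recursion
\[
\bh_0=V\bz(\bx)+\bu_0,\qquad\bh_l=\rho\big((VA_lP+G_l+E_l)\bh_{l-1}+\bu_l\big)\quad(l\in[L']).
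\]
In each case below there are matrices with $|A_l|_\infty\le C_4$ and $|E_l|_\infty\le\eta$, and a function $\hat f$ with $\|\hat f-f_0\|_\infty\le C_4r^{-2\kappa}$, such that the conclusion holds for all $\bx\in\cX$ with $\bz^*(\bx)=(1,\hat f(\bx)+c_0,1,\dots,1)^\top$.
\begin{enumerate}
\item[a)] If $\|G_l\|_\op\le1/2$ for all $l$, then $|\bh_{L'}-V\bz^*(\bx)|_2\le\eta$ whenever $\sum_{l=0}^{L'}|\bu_l|_2\le r^{-C_4}$.
\item[b)] If $M=1$, and $q=1$ or $\nu=0$, then $P\bh_{L'}=\bz^*(\bx)$ whenever all $\bu_l$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
We use three kinds of blocks of layers, described with $\bu_l=\bm0$.

A \emph{narrow block} has $E_l=0$. Since $G_lV=0$, each of its layers maps $V\bz$ to $V\rho(A_l\bz)$. We keep the first control coordinate equal to one and use it to supply biases. If $m$ is large enough, a block of $O(\log r)$ layers with $|A_l|_\infty=O(1)$ then applies a given narrow map with positive outputs to the control, and leaves the residual equal to zero. Unused output coordinates are set to one.

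A \emph{look-up block} is given by Lemma \ref{lem:look} and has $A_l=I$. An \emph{idle block} has $A_l=I$ and $E_l=0$.

We compute approximations $\hat y^{(j)}$ to the variables in Definition \ref{def:class}, starting from $\hat y^{(j)}=x^{(j)}$ for $j\le d$. They are stored in the control as $\hat y^{(j)}+c_0\ge1$. For $k=1,\dots,q$, apply Lemma \ref{lem:taylor} to $g_k$ and append the following blocks:
\begin{enumerate}
\item a narrow block that writes $i_t(\hat{\bm y}^{(I_k)})$, $j_t(\hat{\bm y}^{(I_k)})$ and $o_t=2$ for every $t$;
\item the look-up block for the tables of $g_k$;
\item an idle block of length $\ell$, to be chosen below;
\item a narrow block that computes $\Psi(\hat{\bm y}^{(I_k)},(\chi_t(o'_t))_t)$, clips it to $[-a,a]$ if $k<q$ and to $[-K,K]$ if $k=q$, and stores the result as $\hat y^{(d+k)}$.
\end{enumerate}
The last narrow block outputs $\bz^*(\bx)$ with $\hat f=\hat y^{(d+q)}$, and all later layers are idle. Only a bounded number of narrow maps occur, and we choose $m$ to accommodate them.

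Call a run \emph{ideal} if all $\bu_l$ vanish and the residual is deleted at the end of each step 3. In both cases a) and b), step 3 preserves the control of the ideal run. In case a) this follows from \eqref{eq:lin}, and in case b) from the identity $P\rho(\bm y)=\rho(P\bm y)$, valid for $M=1$. We define $\hat f$ by the ideal run. By Lemmas \ref{lem:taylor} and \ref{lem:look} and the Lipschitz condition,
\[
|\hat y^{(d+k)}-y^{(d+k)}|\le Cr^{-2\kappa}+K\max_{j<d+k}|\hat y^{(j)}-y^{(j)}|.
\]
Hence $\|\hat f-f_0\|_\infty\lesssim r^{-2\kappa}$, and the ideal run ends at $V\bz^*(\bx)$. It remains to compare it with the actual run.

In case a), every layer of step 3 at least halves the residual, by \eqref{eq:lin}. Each deleted vector therefore has norm at most $2^{-\ell}$.
An idle layer is $1$-Lipschitz, because $Q$ and $G_l$ act on orthogonal subspaces. Every other layer is $O(1)$-Lipschitz, and the number of these layers is $O(\log r)$ and does not depend on $\ell$. Thus any sequence of consecutive layers is $r^{C'}$-Lipschitz, with $C'$ independent of $\ell$. This gives
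\[
|\bh_{L'}-V\bz^*(\bx)|_2\le r^{C'}\Big(q2^{-\ell}+\sum_l|\bu_l|_2\Big),
\]
which is at most $\eta$ for a suitable $\ell=O(\log r)$ and large $C_4$.

In case b) take $\ell=1$. If $q=1$, all layers after the only look-up block have $E_l=0$. In these layers $P\bh_l=\rho(A_lP\bh_{l-1})$, so the residual has no effect on the control.
If $\nu=0$, give the layer in step 3 the matrix $E_l=-\eta(I-Q)\bm1\bp_1^\top$. The entering residual $\be$ satisfies $|G_l\be|_\infty\le r|\be|_2\le\eta$. All neurons outside the groups then have nonpositive input, and the layer deletes the residual exactly.
\end{proof}

\subsection{Proof for Theorem \ref{thm:any}}

Take $M=1$ and $\Lambda=6s$. For $2\le l\le L$, the matrix $G_l=\Lambda^{-1}(I-Q)W_l^\mu(I-Q)$ is a background. The hidden matrices of $\hat\bt$ will be
\[
W_l=\Lambda(VA_lP+G_l+E_l).
\]
By homogeneity, $\bar\bh_l=\Lambda^{1-l}\bh_l$ then satisfies
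\[
\bar\bh_l=\rho\big((VA_lP+G_l+E_l)\bar\bh_{l-1}+\Lambda^{1-l}\bb_l\big).
\]
Reset the $m$ group neurons of the first layer so that $P\bh_1=\bz(\bx)$. Put $W_{L+1}=\Lambda^{1-L}\bp_2^\top$ and $b_{L+1}=-c_0$, so that $f_{\hat\bt}=\bp_2^\top\bar\bh_L-c_0$.

Suppose first that $\bmu\in\Theta_\op(s)$, so that $\|G_l\|_\op\le1/2$. Keep the rest of the first layer, and put $\bb_l=(I-Q)\bb^\mu_l$ for $2\le l\le L$. Let layers $2,\dots,L_0$ be idle. Since $M=1$, they preserve the control. The residual $\be_l$ of $\bar\bh_l$ satisfies
\[
|\be_1|_2\le(ad+1)r^{3/2},\qquad|\be_l|_2\le\tfrac12|\be_{l-1}|_2+6^{1-l}r^{3/2},
\]
and hence $|\be_l|_2\le Cr^{3/2}2^{-l}$. For a suitable $L_0=O(\log r)$ we obtain
\[
|\be_{L_0}|_2+\sum_{L_0<l\le L}\Lambda^{1-l}|\bb_l|_2\le r^{-C_4}.
\]
If $C_L$ is large, Lemma \ref{lem:core} a) applies to layers $L_0+1,\dots,L$, and gives $\|f_{\hat\bt}-\hat f\|_\infty\le\eta$.

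Otherwise $\bmu\in\Theta_{\max}(s)$, and $q=1$ or $\nu=0$. Set the rest of the first layer and $\bb_2,\dots,\bb_L$ to zero. Then $\bar\bh_1=V\bz(\bx)$, and Lemma \ref{lem:core} b), applied to layers $2,\dots,L$, gives $f_{\hat\bt}=\hat f$.

In both cases the approximation error is $O(r^{-2\kappa})$. The first layer, the last layer and each bias vector have moved by $O(s)$ in Euclidean norm. For $2\le l\le L$,
\[
W_l-W^\mu_l=-QW_l^\mu-(I-Q)W_l^\mu Q+\Lambda VA_lP+\Lambda E_l .
\]
Every row and column of $W_l^\mu$ has norm at most $s$ in both cases. Therefore
\[
|W_l-W_l^\mu|_2\le2\sqrt m\,s+\Lambda mC_4+\Lambda r\eta=O(s).
\]
Let $J$ consist of the first and last layers, all biases, and the rows and columns of the group neurons. Then $|J|=O(rL)$. Outside $J$ the only change is $\Lambda E_l$, whose entries are at most $6r\eta\le r^{-\zeta}$. \qed

\subsection{Proof for Theorem \ref{thm:random}}

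Take $\zeta=2$, $M=\lfloor r/(2m)\rfloor$ and $\Lambda=6s$. The first layer and the biases are those of $\bmu$. For $2\le l\le L$, let $Z_l=W_l^\mu/\Lambda$, which has $N(0,1/(36r))$ entries, and let $G_l=(I-Q)Z_l(I-Q)$.
Let $\bw$ be the vector of output weights of $\bmu$ minus their average, so that $\bw^\top\bm1=0$. Define functions of $\bx$ by
\[
\be_1=\bh_1,\qquad\bm y_l=(I-Q)\big(Z_l\be_{l-1}+\Lambda^{1-l}\bb_l\big),\qquad\be_l=\tilde\rho(\bm y_l)\qquad(2\le l\le L).
\]

\emph{Step 1: typical centres.} Let $S=C_5\sqrt{\log r}$ for a large constant $C_5$. With probability tending to one, the following statements hold for all $l$.
\begin{enumerate}
\item[(i)] $\|Z_l\|_\op\le1/2$, $\|W_1\|_\op\le2\sqrt r$ and $|\bb_l|_2\le2\sqrt r$.
\item[(ii)] The entries of $QZ_l$, $Z_lQ$ and $QZ_lQ$ are $O(\sqrt{\log r}/r)$.
\item[(iii)] $|\bw^\top-W^\mu_{L+1}|_\infty\lesssim s\sqrt{\log r}/r$, $|\bw|_1\ge s\sqrt r/2$, $|\bw|_2\le2s$ and $|Z_L^\top\bw|_\infty\lesssim s\sqrt{\log r/r}$.
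\item[(iv)] Every affine function on $\cX$ with $O(1)$ coefficients equals $\bm\xi^\top\bh_1$ for some $\bm\xi$ with $|\bm\xi|_\infty=O(1/r)$.
\item[(v)] $|\be_l(\bx)|_2\le C\sqrt r\,2^{-l}$ and $|\bm y_l(\bx)|_\infty\le S$ for all $\bx\in\cX$.
\end{enumerate}
Statement (i) follows from \eqref{eq:gauss}. The entries in (ii) are polynomially many centred Gaussian variables with variance $O(r^{-2})$. Statement (iii) follows from the law of large numbers, Gaussian tail bounds and the independence of $Z_L$ and $\bw$.

For (iv), let $\bm g_j\in\R^{d+1}$ collect the weights and the bias of neuron $j$ of the first layer. Let $\mathcal I$ be the set of $j$ with $\bm g_j\in[-1,1]^d\times[ad,ad+1]$. These neurons are active on all of $\cX$, so $h_1^{(j)}=\bm g_j^\top(\bx^\top,1)^\top$. The matrix $H=r^{-1}\sum_{j\in\mathcal I}\bm g_j\bm g_j^\top$ converges in probability to a positive definite matrix. For the affine function with coefficient vector $\bm c$, take $\xi^{(j)}=r^{-1}\mathbb I(j\in\mathcal I)\,\bm g_j^\top H^{-1}\bm c$.

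For (v), the bounds (i) for the layers below $l$ imply by induction that $|\be_{l-1}|_2\le C\sqrt r\,2^{-(l-1)}$, and that $\be_{l-1}$ is $2\sqrt r$-Lipschitz in $\bx$. Conditionally on these layers, each coordinate of $Z_l\be_{l-1}(\bx)+\Lambda^{1-l}\bb_l$ is centred Gaussian with variance $O(1)$. A union bound over coordinates, layers and a grid of mesh $1/r$ in $\cX$ bounds all of them by $O(\sqrt{\log r})$. By (i), they vary by $o(1)$ between grid points. Finally, $|(I-Q)\bv|_\infty\le2|\bv|_\infty$ for every $\bv$.

None of these statements involves $f_0$. From now on we assume them. Put $\bar\bh_l=\bh_l/(S\Lambda^{l-1})$, $\bar\bb_l=\bb_l/(S\Lambda^{l-1})$ and $W_l=\Lambda\bar W_l$ for $2\le l\le L$. Then $\bar\bh_l=\rho(\bar W_l\bar\bh_{l-1}+\bar\bb_l)$.

\emph{Step 2: the first layers.} By (i), $|P\bar\bb_l|_\infty=O(1)$. By (iv) there is $X\in\R^{m\times r}$ with $|X|_\infty=O(1/r)$ and $X\bh_1=\bz(\bx)-P\bar\bb_2$. Define
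\[
\bar W_2=(I-Q)Z_2+SVX,\qquad\bar W_l=Q+G_l-Q\bar\bb_l\bp_1^\top\quad(3\le l\le L_0).
\]
By induction, using \eqref{eq:lin} and (v), the pre-activation of layer $l$ is $V\bz(\bx)+\bm y_l/S$, and $\bar\bh_l=V\bz(\bx)+\be_l/S$, for $2\le l\le L_0$.

\emph{Step 3: the middle layers.} By (i) and (v), we can choose $L_0=O(\log r)$ such that $|\be_{L_0}|_2/S+\sum_{l>L_0}|\bar\bb_l|_2\le r^{-C_4}$. For $L_0<l<L$, take $\bar W_l=VA_lP+G_l+E_l$ from Lemma \ref{lem:core} a). Then
\begin{equation}\label{eq:penult}
|\bar\bh_{L-1}-V\bz^*(\bx)|_2\le\eta .
\end{equation}

\emph{Step 4: the last two layers.} The residual is small relative to the control, but it may be large on the original scale. We therefore remove it from the output exactly. Put $\bv=\operatorname{sign}(\bw)/|\bw|_1$, $\epsilon=1/(S\Lambda^{L-1})$ and $b^*=c_0+\bw^\top\bb_L+b_{L+1}$. By (i) and (iii),
\[
\bw^\top\bv=1,\qquad|\bv|_\infty\le\frac{2}{s\sqrt r},\qquad\|\bv\bw^\top\|_\op\le4,\qquad|b^*|\le r^2 .
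\]
Also $\epsilon\le r^{-3}$ if $C_L$ is large. Define
\[
\bar W_L=(I-\bv\bw^\top)Z_L(I-Q)+\bm1\bp_1^\top+\epsilon\,\bv(\bp_2-b^*\bp_1)^\top,\qquad W_{L+1}=\bw^\top .
\]
By \eqref{eq:penult}, every coordinate of $\bar W_L\bar\bh_{L-1}+\bar\bb_L$ is $1+o(1)$, so layer $L$ acts linearly. The first two terms of $\bar W_L$ are annihilated by $\bw^\top$. Hence
\[
f_{\hat\bt}(\bx)=(\bp_2-b^*\bp_1)^\top\bar\bh_{L-1}+\bw^\top\bb_L+b_{L+1}=\hat f(\bx)+O(r^2\eta),
\]
and the approximation error is $O(r^{-2\kappa})$.

\emph{Step 5: size of the change.} Each difference $\bar W_l-Z_l$ is a sum of a bounded number of terms. The terms $QZ_l$, $Z_lQ$ and $QZ_lQ$ have entries $O(\sqrt{\log r}/r)$ by (ii). The same holds for $SVX$ by the choice of $X$, and for $\bv\bw^\top Z_L(I-Q)$ by (iii). All other terms have entries $O(1/r)$, since $M\asymp r$. Multiplying by $\Lambda$, and using (iii) for the output layer, we obtain $|\hat\bt-\bmu|_\infty\lesssim s\sqrt{\log r}/r$. \qed

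\subsection{Proof for Proposition \ref{prop:sharp}}

a) Let $\bu=\bm1/\sqrt r$. Take $\bb_1^*=s\bu$, $W_l^*=s\bu\bu^\top$ for $2\le l\le L$ and $W_{L+1}^*=s\bu^\top$, and set all other parameters to zero. This centre lies in both sets. Assume \eqref{eq:stuck}, fix $\bx$, and put $t_1=s$ and $t_{l+1}=s\bu^\top\bh_l$. We claim that
\[
|\bh_l-t_l\bu|_2\le t_l/2,\qquad t_l\ge3(3/2)^{l-1}\qquad(l\in[L]).
\]
Since $\rho$ is $1$-Lipschitz and fixes $t_l\bu$, it suffices to prove the first inequality for the pre-activation. For $l=1$, its distance from $t_1\bu$ is at most $c_*s(a\sqrt d+1)\le s/4$.
If the claim holds for $l$, then $t_{l+1}\ge st_l/2\ge3t_l/2$. The next pre-activation differs from $t_{l+1}\bu$ by at most
\[
c_*s(|\bh_l|_2+1)\le2c_*st_l\le4c_*t_{l+1}\le t_{l+1}/2 .
\]
This proves the claim. The same estimate for the output layer gives $f_{\bt}(\bx)\ge t_{L+1}/2\ge(3/2)^L$.

b) The Lipschitz constant is at most $\prod_l\|W_l\|_\op\le2^{-L}$.

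c) There are at most $T^k$ choices of a set of $k$ coordinates. By \eqref{eq:lip}, rounding the changed coordinates to a grid of mesh $\exp(-C\log^2r)$ changes the function by at most $r^{-2\beta/d}$. So $\mathcal H_d^\beta(K)$ is covered by $\exp(Ck\log^2r)$ balls of radius $O(r^{-2\beta/d})$. Its metric entropy at a small radius $\epsilon$ is at least $c\epsilon^{-d/\beta}$ \citep{kolmogorov1959}. Hence $k\log^2r\gtrsim r^2$. \qed

\section{Proofs for Section \ref{sec:post}}\label{app:B}

\subsection{Auxiliary lemma for posterior concentration results}

Let $\mathcal F_n=\{T_F\circ f_{\bt}:\bt\in\R^T\}$. Let $\phi(t)=t^2/2$ in Gaussian regression. In logistic regression let $\phi(t)=\log(1+e^t)$ and $\sigma^2=1$. Define
\[
\ell_n(f)=\sum_{i=1}^n\big\{\phi(f(\bm X_i))-\phi(f_0(\bm X_i))-Y_i(f-f_0)(\bm X_i)\big\},
\]
and abbreviate $\ell_n(T_F\circ f_{\bt})$ to $\ell_n(\bt)$. Given $\sigma^2$, the posterior of $\bt$ is proportional to $\exp(-\ell_n(\bt)/\sigma^2)\,\Pi_{\bt}(d\bt)$. Hence, for measurable sets $\mathcal A,\mathcal B\subset\R^T$,
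\begin{equation}\label{eq:odds}
\Pi_n(\mathcal A\mid\sigma^2,\mathcal D^{(n)})\le\frac{\Pi_{\bt}(\mathcal A)}{\Pi_{\bt}(\mathcal B)}\exp\Big(\frac{\sup_{\mathcal B}\ell_n-\inf_{\mathcal A}\ell_n}{\sigma^2}\Big).
\end{equation}
Following \citet{kong2025}, we control $\mathcal F_n$ through its pseudo-dimension, which requires no bound on the parameters.

\begin{lemma}\label{lem:event}
There are events $\mathcal E_n$, with probability tending to one uniformly in $f_0$, on which
\[
cn\|f-f_0\|_{2,\mathrm P_X}^2-Cn\varepsilon_n^2\le\ell_n(f)\le Cn\big(\|f-f_0\|_\infty^2+\varepsilon_n^2\big)\qquad\text{for all }f\in\mathcal F_n,
\]
and $\Pi_n(\sigma^2\notin[c,C]\mid\mathcal D^{(n)})\le e^{-n}$ for every prior $\Pi_{\bt}$.
\end{lemma}

\begin{proof}
The pseudo-dimension $v$ of $\mathcal F_n$ is $O(TL_n\log T)=O(r_n^2\log^3n)$ \citep[Theorem 7]{bartlett2019}.
On any $k\ge v$ points, $\mathcal F_n$ has an $\epsilon$-net in the maximum norm with at most $(2eFk/(\epsilon v))^v$ elements \citep[Theorem 12.2]{anthony1999}. For $k\in\{n,2n\}$ and $\epsilon=1/n$, this number is at most $\exp(Cn\varepsilon_n^2)$.

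Let $\|\cdot\|_{2,n}$ be the empirical norm. Given the design, the variables $\xi_i=Y_i-\phi'(f_0(\bm X_i))$ are independent, centred and sub-Gaussian. A union bound over the net, together with $\sum_i|\xi_i|\le Cn$, shows that with probability tending to one
\begin{equation}\label{eq:mult}
\Big|\sum_i\xi_i(f-f_0)(\bm X_i)\Big|\le Cn\varepsilon_n\|f-f_0\|_{2,n}+C\qquad\text{for all }f\in\mathcal F_n .
\end{equation}
For a class of functions $g$ bounded by $2F$, Theorem 11.2 of \citet{gyorfi2002} bounds the probability that $\|g\|_{2,\mathrm P_X}>2\|g\|_{2,n}+u$ for some $g$. The bound is $3e^{-cnu^2}$ times the expected covering number of the class at radius $cu$ in the empirical norm on $2n$ points. Taking $u=C\varepsilon_n$, we obtain with probability tending to one
\begin{equation}\label{eq:norms}
\|f-f_0\|_{2,\mathrm P_X}\le2\|f-f_0\|_{2,n}+C\varepsilon_n\qquad\text{for all }f\in\mathcal F_n .
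\end{equation}
Since $c\le\phi''\le1$ on $[-F,F]$, the quantity $\ell_n(f)+\sum_i\xi_i(f-f_0)(\bm X_i)$ lies between constant multiples of $n\|f-f_0\|_{2,n}^2$. The two bounds on $\ell_n$ follow from \eqref{eq:mult} and \eqref{eq:norms}.

In Gaussian regression, include in $\mathcal E_n$ the event $\sigma_0^2/2\le n^{-1}\sum_i\xi_i^2\le2\sigma_0^2$. The mean squared residual $v_{\bt}=n^{-1}(\sum_i\xi_i^2+2\ell_n(\bt))$ then lies in a fixed compact subset of $(0,\infty)$ for all $\bt$.
Given $\bt$, the posterior of $\sigma^2$ is its prior reweighted by $\exp\{-\frac n2(\log\sigma^2+v_{\bt}/\sigma^2)\}$. The expression in parentheses is bounded on a compact interval of positive prior mass. It tends to infinity, uniformly in $\bt$, as $\sigma^2\to0$ or $\sigma^2\to\infty$. Hence the conditional mass outside a sufficiently large interval $[c,C]$ is at most $e^{-n}$ for every $\bt$, and the last claim follows.
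\end{proof}

We take $\mathcal E_n$ to be empty for the finitely many $n$ that are too small for the arguments of this appendix.

\subsection{Proof of Theorem \ref{thm:upper} and Remark \ref{rem:pen}}

Take $\hat\bt$ from Theorem \ref{thm:any} in case a) of Assumption \ref{ass}, and from Theorem \ref{thm:random} in case b). Its coordinates are polynomial in $n$. Let $\mathcal B$ be the cube of half-side $\exp(-C\log^2n)$ around $\hat\bt$. For large $C$, the cube lies in the set of Assumption \ref{ass}, and \eqref{eq:lip} gives $\|T_F\circ f_{\bt}-f_0\|_\infty\le\varepsilon_n$ on $\mathcal B$. Therefore
\[
\Pi_{\bt}(\mathcal B)\ge\exp(-\Delta_n-CT\log^2n)\ge\exp(-\Delta_n-Cn\varepsilon_n^2),\qquad\sup_{\mathcal B}\ell_n\le Cn\varepsilon_n^2 .
\]
Let $\mathcal A$ be the set in the theorem. Lemma \ref{lem:event} gives $\inf_{\mathcal A}\ell_n\ge cC_2^2(n\varepsilon_n^2+\Delta_n)-Cn\varepsilon_n^2$. If $C_2$ is large, the right side of \eqref{eq:odds} is at most $e^{-n\varepsilon_n^2}$ for all $\sigma^2\in[c,C]$. The remaining values of $\sigma^2$ have posterior mass at most $e^{-n}$. This proves the first assertion, and \eqref{eq:rate} follows because $T\log n\lesssim n\varepsilon_n^2$.

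If $\tilde\bt$ is the penalized estimator of Remark \ref{rem:pen}, comparison with $\hat\bt$ gives
\[
\ell_n(\tilde\bt)\le\ell_n(\hat\bt)+|\hat\bt-\bmu|_2^2/\lambda\le Cn\varepsilon_n^2+Cs^2\lambda^{-1}\log n .
\]
The lower bound in Lemma \ref{lem:event} now yields the rate \eqref{eq:rate}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\mathcal B$ be the set \eqref{eq:stuck} and $\mathcal A$ its complement. By Proposition \ref{prop:sharp}, $T_F\circ f_{\bt}\equiv F$ on $\mathcal B$ for large $n$.
We may assume that $C_3\ge1$. Then $s^2/\lambda\ge n\varepsilon_n^2$, and hence $c_*s/\sqrt\lambda\ge4\sqrt{r_n}$ for large $n$. By \eqref{eq:gauss},
\[
\Pi_{\bt}(\mathcal A)\le2(L_n+1)\exp\Big(-\frac{c_*^2s^2}{8\lambda}\Big)\le\frac12 .
\]
Lemma \ref{lem:event} gives $\sup_{\mathcal B}\ell_n-\inf_{\mathcal A}\ell_n\le Cn(\|F-f_0\|_\infty^2+\varepsilon_n^2)$. For $\sigma^2\in[c,C]$, the right side of \eqref{eq:odds} is therefore at most
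\[
4(L_n+1)\exp\Big(-\frac{c_*^2s^2}{8\lambda}+Cn\big(\|F-f_0\|_\infty^2+\varepsilon_n^2\big)\Big),
\]
which is at most $e^{-n\varepsilon_n^2}$ if $C_3$ is large. The remaining values of $\sigma^2$ again have posterior mass at most $e^{-n}$. \qed

\end{document}
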